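\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}

\newcommand{\diam}{\operatorname{diam}}
\newcommand{\PP}{\mathbf P}
\newcommand{\QQ}{\mathbf Q}
\newcommand{\GG}{\mathcal G}
\newcommand{\down}{{\downarrow}}

\title{The diameter of the characteristic imset polytope of Bayesian networks with partially ordered nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
J. Xi and R. Yoshida showed that the characteristic imset polytope (cim-polytope) of Bayesian networks with a fixed total order on $n$ nodes is a product of $n-1$ simplices. They proposed to study what happens when only part of the order is known. In this paper we take an arbitrary partial order, and consider the directed acyclic graphs having a topological order which extends it. We show that the diameter of their cim-polytope is governed by the incomparability graph of the order. If this graph is connected and has diameter $D$, then the polytope has diameter between $D$ and $D+7$, whatever the number of nodes. In general we determine the diameter up to an additive error of $7$ for each component with at least two nodes. For an order given by tiers, each having either one node or at least six, we find the diameter exactly. In particular, the cim-polytope of all Bayesian networks on $n\ge 6$ nodes has diameter $4$, where the previous upper bound was $2n-2$. The walks we construct need not be monotone with respect to a score.
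\end{abstract}

\begin{keywords}
graphical model, characteristic imset polytope, diameter, partial order, incomparability graph
\end{keywords}

\begin{AMS}
52B05, 52B12, 06A07, 62H22
\end{AMS}

\section{Introduction}

A Bayesian network (BN) describes conditional independences among random variables by a directed acyclic graph (DAG) whose nodes are the variables \cite{Lauritzen}. Two DAGs which describe the same independences are called \emph{Markov equivalent}. A standard way to learn a BN from data is to maximize a \emph{quality criterion}, such as the Bayesian information criterion, over the equivalence classes.

Studen\'y, Vomlel and Hemmecke turned this task into a linear program \cite{SVH}. Studen\'y, Hemmecke and Lindner then represented each class by a $0$-$1$ vector, its \emph{characteristic imset} \cite{SHL,HLS}. The convex hull of these vectors is the \emph{characteristic imset polytope} (cim-polytope). With $n$ nodes it has dimension $2^n-n-1$. Its edges are the moves available to the simplex method, and Linusson, Restadh and Solus showed that several greedy learning algorithms are walks along them \cite{LRS}. It is therefore natural to ask for the \emph{diameter}, the largest number of moves needed to get from one class to another.

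The edges are known only in special cases. Xi and Yoshida \cite{XY} found all of them when a total order of the nodes is given. The polytope is then a product of $n-1$ simplices, so its diameter is $n-1$. The edges are also known when the skeleton is a given tree or cycle \cite{LRS2}. The polytope of chordal graphs has diameter at most $2$ \cite{LR}. For the full cim-polytope, Restadh \cite{Restadh} proved the upper bound $2n-2$. He computed that the diameter is $n-1$ for $n\le4$, and suggested that the empty and the complete graph are at distance $n-1$ for every $n$.

In applications the order is usually known only in part. Variables may be grouped in tiers, measured in overlapping time windows, or ordered only within separate processes. Xi and Yoshida raise this among their open problems \cite[\S8.2]{XY}, with the example of genetic markers which precede phenotypes of unknown order. Partial orders are also used as constraints in exact learning algorithms \cite{PK}. Once two nodes can be ordered either way, different DAGs can have the same imset, and the parent sets can no longer be chosen independently.

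In this paper we treat every partial order $\prec$. Let $\PP_\prec$ be the cim-polytope of the DAGs having a topological order which extends $\prec$. Let $\Gamma$ be the graph which joins two nodes when their order is unknown. Our main result, Theorem \ref{thm:main}, says that
\[
\diam\Gamma\ \le\ \diam\PP_\prec\ \le\ \diam\Gamma+7\qquad\text{if $\Gamma$ is connected.}
\]
If $\Gamma$ is disconnected, the polytope is a product over the components, and a similar estimate holds with an error of at most $7$ for each component having two or more nodes. Thus a breadth-first search from each of the $n$ nodes nearly determines the diameter of a polytope of exponential dimension. We also show that a tier of at least six unordered nodes contributes exactly $4$ to the diameter. This gives the diameter of the full cim-polytope for $n\ge6$, and the proof shows that the distance suggested in \cite{Restadh} is too large for every $n\ge5$.

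Neither bound needs a list of all edges. For the upper bound we spend one step on every second node of a shortest path in $\Gamma$. Two further steps then overwrite the graph along the whole path at once. For the lower bound we cut the order into layers. One step may alter many layers, but we show that all except two of them must be ``active'' both before and after the step.

Section \ref{sec:def} contains definitions and basic propositions. Section \ref{sec:tiers} states the results for tiers and Section \ref{sec:general} those for arbitrary partial orders. The longer proofs are in Sections \ref{pf:tiers}, \ref{pf:lower} and \ref{pf:upper}. Section \ref{sec:dis} discusses the simplex method and open problems.

\section{Definitions and propositions for partially ordered nodes}\label{sec:def}

Let $N$ be a set of $n$ nodes. We write $S+v$ for $S\cup\{v\}$, $S-v$ for $S\setminus\{v\}$, and $x(uv)$ for $x(\{u,v\})$. The parent set of $v$ in a DAG $G$ is $pa_G(v)$, and $G[I]$ is the subgraph induced on $I$. Two nodes are \emph{joined} if there is an arrow between them. A set is \emph{ancestral} in $G$ if it contains the parents of all its nodes.

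\begin{defn}\rm
A node $v\in S$ is a \emph{sink of $S$} in $G$ if $S-v\subseteq pa_G(v)$. The \emph{characteristic imset} $c_G$ has one coordinate for each $S\subseteq N$ with $|S|\ge2$. It equals $1$ if $S$ has a sink, and $0$ otherwise. By convention singletons have the value $1$.
\end{defn}

Two DAGs are Markov equivalent if and only if their imsets are equal \cite{HLS}.

\begin{defn}\rm
Let $\prec$ be a strict partial order on $N$. We write $\GG_\prec$ for the set of DAGs over $N$ which have a topological order that is a linear extension of $\prec$, and
\[
\PP_\prec=\operatorname{conv}\{c_G: G\in\GG_\prec\}.
\]
A graph $G\in\GG_\prec$ \emph{represents} the vertex $c_G$. Two vertices of a polytope are \emph{neighbors} if they span an edge, and a \emph{step} is a move to a neighbor. Distances and diameters are measured in steps.
\end{defn}

When we speak of arrows or sinks at a vertex, we refer to an arbitrary representative. The following facts are immediate for $G\in\GG_\prec$.
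\begin{itemize}
\item[(S1)] A set has at most one sink. The sink of $S$ is the sink of every subset of $S$ which contains it.
\item[(S2)] If two nodes of $S$ are not joined, neither is the sink of $S$.
\item[(S3)] If $u\prec w$, then $u$ is not the sink of a set containing $w$.
\end{itemize}
We will often combine (S1) and (S2) in the following form, valid for every vertex $x$ and nonempty set $S$:
\begin{equation}\label{eq:drop}
x(uv)=0\ \text{ and }\ x(S+u+v)=1\quad\Longrightarrow\quad x(S)=1 .
\end{equation}
By (S1), the imset is a sum of one term for each parent set:
\begin{equation}\label{eq:add}
c_G(S)=\sum_{v\in S}\mathbf 1\,[\,S-v\subseteq pa_G(v)\,].
\end{equation}

An \emph{ideal} is a subset of $N$ which is closed downwards. We write $\down v=\{u:u\preceq v\}$. A coordinate $S$ is \emph{inside} an ideal $I$ if $S\subseteq I$, and \emph{outside} $I$ if $S\not\subseteq I$. A vertex is \emph{full outside $I$} if all its coordinates outside $I$ equal $1$. Note that fixing coordinates to $0$ or $1$ defines a face.

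\begin{prop}\label{prop:glue}
Let $G,H\in\GG_\prec$, and let $I$ be an ideal which is ancestral in $H$. Let $G*_IH$ be obtained from $H$ by replacing $H[I]$ with $G[I]$. Then $G*_IH\in\GG_\prec$, and its imset equals $c_G$ inside $I$ and $c_H$ outside $I$. Consequently, the face of $\PP_\prec$ on which the coordinates outside $I$ equal those of $c_H$ is a copy of the cim-polytope of the order restricted to $I$.
\end{prop}

\begin{proof}
Take topological orders of $G$ and $H$ which extend $\prec$. List $I$ as in the first, and then $N\setminus I$ as in the second. This gives a topological order of $G*_IH$ extending $\prec$. A sink of a set $S\not\subseteq I$ must lie in $N\setminus I$, both in $H$ and in $G*_IH$, and these nodes keep their parents. For the last statement, restriction to the coordinates inside $I$ is injective on the face, and $G[I]$ can be chosen freely.
\end{proof}

\begin{defn}\rm
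The \emph{incomparability graph} $\Gamma$ is the undirected graph on $N$ in which two distinct nodes are adjacent if they are incomparable.
\end{defn}

The next observation is standard.

\begin{prop}\label{prop:side}
Suppose that $w$ is not on a given path of $\Gamma$ and is comparable with all its nodes. Then $w$ is above all of them or below all of them.
\end{prop}

\begin{proof}
Otherwise $w$ lies between two consecutive nodes of the path, which would then be comparable.
\end{proof}

It follows that the components of $\Gamma$ can be numbered $C_1,\dots,C_t$ so that every node of $C_i$ is below every node of $C_j$ for $i<j$.

\begin{defn}\rm
Suppose that the node set is a disjoint union $X\cup C$, where $X$ may be empty and every node of $X$ is below every node of $C$. We write $\QQ(X,C)$ for the face of the cim-polytope formed by the graphs with no arrows inside $X$.
\end{defn}

If $C=\{v\}$, then $\QQ(X,C)$ is the polytope of a diagnosis model with one symptom, which is a simplex of dimension $2^{|X|}-1$ \cite{XY}. When Proposition \ref{prop:glue} is applied within $\QQ(X,C)$ to an ideal $I\supseteq X$, the face obtained is a copy of $\QQ(X,I\setminus X)$.

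\begin{prop}\label{prop:prod}
$\PP_\prec$ is the direct product of the polytopes $\QQ_j=\QQ(X_j,C_j)$, where $X_j=C_1\cup\dots\cup C_{j-1}$. Hence $\diam\PP_\prec=\sum_j\diam\QQ_j$.
\end{prop}

\begin{proof}
By (S3), the coordinates $S\subseteq X_j\cup C_j$ which meet $C_j$ depend only on the parent sets of the nodes in $C_j$. These parent sets can be chosen independently for different $j$. Distances in a product of polytopes are sums of distances in the factors.
\end{proof}

We close this section with a necessary condition for edges and a way to find edges. The first is a version of the exchange argument of \cite{XY,Restadh}; compare the rhombus criterion of \cite{LR}.

\begin{lem}\label{lem:split}
Let $c_G$ and $c_H$ be neighbors in $\PP_\prec$, and let $N_1,\dots,N_m$ be a partition of $N$. Obtain $G_j$ from $G$ by giving the nodes of $N_j$ their parent sets in $H$. If all $G_j$ belong to $\GG_\prec$, then $c_H=c_{G_j}$ for some $j$.
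\end{lem}

\begin{proof}
By \eqref{eq:add}, $c_H-c_G=\sum_j(c_{G_j}-c_G)$. Apply a linear function which is maximized exactly on the edge. The left side gives $0$ and each term on the right gives at most $0$. So every $c_{G_j}$ is $c_G$ or $c_H$, and not all of them are $c_G$.
\end{proof}

\begin{defn}\rm
A \emph{test} on a face $F$ is an affine function which takes only the values $0$ and $1$ on the vertices of $F$. A vertex \emph{passes} the test if the value is $1$. Two tests \emph{conflict} if no vertex of $F$ passes both.
\end{defn}

\begin{lem}\label{lem:switch}
Let $\mathcal A$ and $\mathcal B\ne\emptyset$ be finite families of tests on a face $F$. Suppose that the bipartite graph of conflicts between $\mathcal A$ and $\mathcal B$ is connected, and that some vertex $y$ of $F$ passes all tests in $\mathcal B$. Then every vertex $x$ of $F$ which passes all tests in $\mathcal A$ is within one step of a vertex of $F$ which passes all tests in $\mathcal B$. This includes the case of a single test, where $\mathcal A=\emptyset$ and $|\mathcal B|=1$.
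\end{lem}

\begin{proof}
Each conflict gives an inequality $\alpha+\beta\le1$ valid on $F$. Let $F'$ be the face where all of them are tight. It contains $x$ and $y$. By connectedness, all tests in $\mathcal B$ restrict to the same function $\beta$ on $F'$. If $\beta(x)=0$, then $x$ does not maximize $\beta$ over $F'$. So it has a neighbor in $F'$ with a larger value, and that value is $1$.
\end{proof}

The case of a single test is the step in Naddef's bound on the diameters of $0$-$1$ polytopes \cite{Naddef}. The use of a connected bipartite graph follows Chv\'atal's description of the edges of stable set polytopes \cite{Chvatal}.

\section{The cim-polytopes for tiers}\label{sec:tiers}

\subsection{Edges at a universal node}

A node $v$ is \emph{universal} at a vertex $x$ if $x(S)=1$ for every $S$ containing $v$. For instance, the sink of $N$ is universal whenever it exists. The next lemma holds for any order on $C$. It gives edges along which many parent sets change.

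\begin{lem}\label{lem:univ}
Let $G$ represent a vertex of $\QQ(X,C)$ at which $v\in C$ is universal. Let $z\neq v$ be a node with $v\not\prec z$, and put $A=\down v\cup\down z$. Define a graph $G^{v,z}$ as follows:
\begin{itemize}
\item start from $G[A-v]$;
\item add $v$, with parent set $A-v-z$;
\item add the remaining nodes along a linear extension, each with all nodes already present as parents.
\end{itemize}
Then the imset of $G^{v,z}$ is full outside $A$, and it is a neighbor of $c_G$.
\end{lem}

\begin{proof}
See Section \ref{pf:tiers}.
\end{proof}

\subsection{The diameter for tiers}

We say that $\prec$ is \emph{given by tiers} if each component $C_j$ of $\Gamma$ is an antichain. Then the factor $\QQ_j$ is the cim-polytope of all DAGs over $X_j\cup C_j$ with no arrows into $X_j$. This is the model of markers and phenotypes proposed in \cite[\S8.2]{XY}.

\begin{thm}\label{thm:tier}
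If $C$ is an antichain, then $\diam\QQ(X,C)\le4$. Equality holds if $|C|\ge6$.
\end{thm}

\begin{proof}
See Section \ref{pf:tiers}.
\end{proof}

Proposition \ref{prop:prod} now gives the following.

\begin{cor}\label{cor:tiers}
Suppose that $\prec$ is given by tiers $C_1,\dots,C_t$, each having either one node or at least six. Then
\[
\diam\PP_\prec=4\cdot\#\{j:|C_j|\ge6\}+\#\{j\ge2:|C_j|=1\}.
\]
In particular, the cim-polytope of all DAGs on $n\ge6$ nodes has diameter $4$.
\end{cor}

\begin{rem}\rm
The proof shows that, in the full cim-polytope, a vertex with $x(N)=1$ is within three steps of every vertex. So the empty and the complete graph are at distance at most $3$ for all $n$.
\end{rem}

\section{The cim-polytopes for arbitrary partial orders}\label{sec:general}

\subsection{Layers of a partial order}

Let $D_j$ be the diameter of the component $C_j$ of $\Gamma$, and put
\[
\lambda=D_1+\dots+D_t+(t-1).
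\]
Thus $\lambda=n-1$ for a total order, and $\lambda=\diam\Gamma$ if $\Gamma$ is connected.

\begin{prop}\label{prop:layers}
$N$ has a partition into nonempty \emph{layers} $V_0,\dots,V_\lambda$ such that each $I_k=V_0\cup\dots\cup V_k$ is an ideal, and every node of $V_i$ is below every node of $V_k$ when $k\ge i+2$.
\end{prop}

\begin{proof}
The layers of the components can be concatenated, so assume that $\Gamma$ is connected, with diameter $D$. We first find a minimal node $r$ which is at distance $D$ from some node. This is clear if $D\le1$. Otherwise take $u\prec w$ at distance $D$, and a minimal node $r\preceq u$. Suppose that $r\ne u$. By Proposition \ref{prop:side}, a shortest path from $r$ to $w$ contains a node equal or adjacent to $u$, and this node is not $r$. So $r$ is at least as far from $w$ as $u$ is.

Let $V_k$ consist of the nodes at distance $k$ from $r$. The set $I_0=\{r\}$ is an ideal. If $I_k$ is an ideal, then the nodes not in $I_{k+1}$ are exactly those above every node of $I_k$. Both assertions follow by induction.
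\end{proof}

\subsection{The diameter of $\PP_\prec$}

\begin{thm}\label{thm:lower}
Choose $v_k\in V_k$ for each $k$. In $\PP_\prec$, the empty graph is at distance at least $\lambda$ from the graph whose arrows are $v_0\to v_1\to\dots\to v_\lambda$.
\end{thm}

\begin{proof}
See Section \ref{pf:lower}.
\end{proof}

\begin{thm}\label{thm:upper}
Suppose that the incomparability graph of $C$ is connected and has diameter $D\ge1$. Then $\QQ(X,C)$ has a vertex which is within $(D+7)/2$ steps of every vertex.
\end{thm}

\begin{proof}
See Section \ref{pf:upper}.
\end{proof}

\begin{thm}\label{thm:main}
Let $\prec$ be any partial order on $N$, and let $s$ be the number of components of $\Gamma$ with at least two nodes. Then
\[
\lambda\ \le\ \diam\PP_\prec\ \le\ \lambda+7s .
\]
In particular, if $\Gamma$ is connected, then $\diam\Gamma\le\diam\PP_\prec\le\diam\Gamma+7$.
\end{thm}

\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound we use Proposition \ref{prop:prod}. If $|C_j|=1$, then $\QQ_j$ is a simplex, of diameter $0$ for $j=1$ and $1$ for $j\ge2$. Otherwise $\diam\QQ_j\le D_j+7$ by Theorem \ref{thm:upper}.
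\end{proof}

Since $s\le\lambda$, a family of partial orders has cim-polytopes of bounded diameter if and only if $\lambda$ is bounded on the family.

\begin{ex}[An approximately known order]\rm
Suppose that we trust a list $a_1,\dots,a_n$ only for nodes more than $w$ places apart, where $1\le w<n$. That is, $a_i\prec a_j$ if and only if $j-i>w$. Then $\Gamma$ is the $w$-th power of a path, and
\[
\Big\lceil\frac{n-1}{w}\Big\rceil\le\diam\PP_\prec\le\Big\lceil\frac{n-1}{w}\Big\rceil+7 .
\]
\end{ex}

\begin{ex}[Separate processes]\rm
Suppose that $N$ is split into two or more nonempty chains, with no relations between different chains. Then $\diam\Gamma\le2$, so $\diam\PP_\prec\le9$ however long the chains are.
\end{ex}

\section{Proofs in Section \ref{sec:tiers}}\label{pf:tiers}

\subsection{Proof of Lemma \ref{lem:univ}}

\begin{proof}
Both $A-v$ and $A$ are ideals containing $X$, so $G^{v,z}$ represents a vertex $y$ of $\QQ(X,C)$. This vertex equals $c_G$ inside $A-v$, equals $0$ on the sets with $\{v,z\}\subseteq S\subseteq A$, and equals $1$ on all other sets.

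Let $F$ be the face defined by the following conditions:
\begin{itemize}
\item $x(S)=c_G(S)$ for $S\subseteq A-v$;
\item $x(S)=1$ if $v\in S$, unless $\{v,z\}\subseteq S\subseteq A$.
\end{itemize}
It contains $c_G$ and $y$. Let $x$ be a vertex of $F$ with $x(vz)=0$. By \eqref{eq:drop}, $x$ is full outside $A$. If $\{v,z\}\subseteq S\subseteq A$, then (S2) excludes $v$ and $z$ as sinks of $S$, and (S3) excludes the other nodes. Hence $x=y$. So $y$ is the only vertex of $F$ passing the test $1-x(vz)$, while $c_G$ fails it. Lemma \ref{lem:switch} finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tier}}

\begin{proof}
We prove the two bounds separately. We may assume $|C|\ge2$.

\medskip\noindent(1) \emph{The upper bound.}
Apply Lemma \ref{lem:switch} to the single test $x(N)$. Every vertex is then within one step of a vertex at which $N$ has a sink. So let $N$ have the sink $v$ in $G$ and the sink $w$ in $H$, where $v,w\in C$. It suffices to show that $c_G$ and $c_H$ are at distance at most $2$.

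Suppose that $X=\emptyset$. If $v\neq w$, then $G^{v,w}$ and $H^{w,v}$ have the same imset. If $v=w$, then $G^{v,z}$ and $H^{v,z}$ have the same imset for any $z\ne v$. In both cases Lemma \ref{lem:univ} gives a common neighbor.

Now suppose that $X\ne\emptyset$ and fix $z\in X$. If $v=w$, we again use $G^{v,z}$ and $H^{v,z}$. So let $v\ne w$ and put $A=X+v+w$. If $c_G$ is full outside $A$, then it is full outside $X+w$, because $v$ is universal. So is the imset of $H^{w,z}$, which is a neighbor of $c_H$. The vertices which are full outside $X+w$ span a copy of the simplex $\QQ(X,\{w\})$, so the distance is at most $2$. The case where $c_H$ is full outside $A$ is symmetric.

Assume finally that neither imset is full outside $A$. Let $M$ be a graph whose imset is full outside $A$, with no arrows inside $X$, and with
\[
pa_M(v)=R:=pa_H(v)\cap X,\qquad pa_M(w)=pa_G(w)\cap X .
\]
We show that $c_M$ is a neighbor of $c_G$. By symmetry it is then a neighbor of $c_H$ as well.

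Let $F$ be the face on which $x=c_G$ inside $X+w$, and $x(S)=1$ whenever $v\in S\not\subseteq A$. If $R=X$, we also impose $x(X+v)=1$. Both $c_G$ and $c_M$ lie in $F$. Choose $S_0\not\subseteq A$ with $c_G(S_0)=0$, and let $\mathcal A=\{1-x(S_0)\}$. Let $\mathcal B$ consist of the test $1-x(vw)$ and, if $R\ne X$, the test
\[
\sum_{R\subseteq T\subseteq X}(-1)^{|T\setminus R|}\,x(T+v),
\]
which a graph passes exactly when $pa(v)\cap X=R$.

If a vertex of $F$ passes a test in $\mathcal B$, then $v$ is not joined to some other node of $A$. By \eqref{eq:drop} the vertex is full outside $A$, so it fails the test in $\mathcal A$. Thus the conflict graph is connected. A vertex of $F$ passing all of $\mathcal B$ agrees with $c_M$ outside $A$, inside $X+v$ and inside $X+w$. It vanishes on the sets $\{v,w\}\subseteq S\subseteq A$ by (S2) and (S3). So it equals $c_M$, and Lemma \ref{lem:switch} applies.

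\medskip\noindent(2) \emph{The lower bound.}
Let $\nu(G)$ be the number of nodes with a nonempty parent set. By \eqref{eq:add}, $\nu(G)=\sum_{|S|\ge2}(-1)^{|S|}c_G(S)$, so $\nu$ depends only on the imset. Let $T$ consist of two disjoint triangles in $C$. All acyclic orientations of $T$ have the same imset. Suppose that $0,x_1,x_2,c_T$ are vertices of $\QQ(X,C)$, and that consecutive ones are equal or neighbors.

Apply Lemma \ref{lem:split} to the partition into singletons. At the empty graph it shows that $x_1=c_K$, where all arrows of $K$, if there are any, point to one node $v$. At the other end, orient $T$ along a topological order of a representative of $x_2$. The lemma then shows that $x_2=c_L$, where $L$ differs from $T$ in at most one parent set. Thus $\nu(K)\le1$ and $\nu(L)\ge3$, so $x_1$ and $x_2$ are distinct and hence neighbors.

One of the triangles avoids $v$. It contains a node $u$ whose parent set is nonempty and is the same in $T$ and $L$. Apply Lemma \ref{lem:split} to $K$, $L$ and the partition $\{u\},N-u$. The first resulting graph has arrows into $u$ and $v$ only. It is acyclic because $v\notin pa_L(u)$, and it has $\nu\le2$. The second is $L$ with the arrows into $u$ deleted, and it has $\nu=\nu(L)-1$. Neither has the imset $c_L$, a contradiction.
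\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{pf:lower}

Say that an ideal is \emph{open} at a vertex $x$ if it is ancestral in some representative of $x$.

\begin{lem}\label{lem:open}
Let $x$ and $y$ be vertices of $\PP_\prec$.
\begin{itemize}
\item[(a)] If the ideals $I\subseteq J$ are open at $x$, then both are ancestral in a single representative of $x$.
\item[(b)] Let $I$ be open at $x$ and at $y$. If $x$ and $y$ agree inside $I$, then the same ideals $J\subseteq I$ are open at both. If they agree outside $I$, then the same ideals $J\supseteq I$ are open at both.
\item[(c)] If $x$ and $y$ are neighbors and $I$ is open at both, then they agree inside $I$ or they agree outside $I$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Let $G$ and $H$ represent $x$, with $I$ ancestral in $G$ and $J$ ancestral in $H$. Take $G*_JH$.

(b) By symmetry, let $J$ be open at $x$. By (a), $x$ has a representative $G$ in which $I$ and $J$ are ancestral. Let $H$ represent $y$, with $I$ ancestral. In the first case $G*_IH$ represents $y$, and in the second case $H*_IG$ does. In either graph $J$ is ancestral.

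(c) Choose representatives in which $I$ is ancestral. Apply Lemma \ref{lem:split} to the partition $I,N\setminus I$, and use Proposition \ref{prop:glue}.
\end{proof}

Take the layers of Proposition \ref{prop:layers}, and put $I_{-1}=\emptyset$. We call layer $k$ \emph{quiet} at $x$ if $I_{k-1}$ and $I_k$ are open at $x$ and no two nodes of $V_k$ are joined. Otherwise it is \emph{active}. This does not depend on a choice of representative.

\begin{lem}\label{lem:window}
For any neighbors $x$ and $y$ there is an interval $[a,b]\subseteq[0,\lambda]$, called their \emph{window}, with the following properties:
\begin{itemize}
\item[(i)] $x$ and $y$ agree inside $I_{a-1}$ and outside $I_b$;
\item[(ii)] a layer $k\notin[a,b]$ is quiet at $x$ if and only if it is quiet at $y$;
\item[(iii)] a layer $k$ with $a<k<b$ is active at both $x$ and $y$;
\item[(iv)] if a layer $k\in[a,b]$ is quiet at both $x$ and $y$, then $a=b=k$.
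\end{itemize}
\end{lem}

\begin{proof}
Let $\mathcal K$ be the set of indices $k$ such that $I_k$ is open at both vertices. It contains $-1$ and $\lambda$. Let $b$ be the least index in $\mathcal K$ such that $x$ and $y$ agree outside $I_b$. Since $x\ne y$, we have $b\ge0$. Let $a-1$ be the element of $\mathcal K$ preceding $b$. Then (i) follows from Lemma \ref{lem:open}(c), and (ii) follows from (i) and Lemma \ref{lem:open}(b). In (iv), both $k-1$ and $k$ belong to $\mathcal K$, which forces $a=b=k$.

For (iii), suppose that $a<k<b$ and that layer $k$ is quiet at $x$, say. Take a representative of $y$ and a topological order of it which extends $\prec$. Let $I$ be the shortest initial segment of this order containing $I_{k-1}$. It is an ideal, open at $y$. Its last node lies in $I_{k-1}$, and so is below every node not in $I_k$. Hence
\[
I_{k-1}\subseteq I\subseteq I_k .
\]
By Lemma \ref{lem:open}(a), $x$ has a representative in which $I_{k-1}$ and $I_k$ are ancestral. It has no arrows inside $V_k$, so $I$ is ancestral in it too. By Lemma \ref{lem:open}(c), $x$ and $y$ agree inside $I$ or outside $I$. By Lemma \ref{lem:open}(b), we get $k-1\in\mathcal K$ in the first case and $k\in\mathcal K$ in the second. Both indices lie strictly between $a-1$ and $b$, a contradiction.
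\end{proof}

\begin{proof}[of Theorem \ref{thm:lower}]
Both graphs in the theorem belong to $\GG_\prec$, as we see by listing the layers in order. Every layer is quiet at both of them. Consider a walk of $m$ steps between them. Let each step, with window $[a,b]$, give one token to layer $a$ and one token to layer $b$. There are $2m$ tokens in all.

Fix $k$ with $1\le k\le\lambda$. The coordinate $\{v_{k-1},v_k\}$ changes at some step. It is inside $I_k$ and outside $I_{k-1}$, so by (i) the window of that step contains $k$. Consider the first and the last step whose windows contain $k$. By (ii), layer $k$ is quiet before the first and after the last. If these steps are different, then by (iii) each of them gives a token to layer $k$. If they coincide, then by (iv) this step gives both its tokens to layer $k$. So each of the layers $1,\dots,\lambda$ receives at least two tokens, and $m\ge\lambda$.
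\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{pf:upper}

In this section $N=X\cup C$, and all vertices and faces belong to $\QQ=\QQ(X,C)$. If $|N|=2$, then $\QQ$ is a segment, so we assume $|N|\ge3$.

\subsection{A shortest path through the order}

In the incomparability graph of $C$, let $p_1,\dots,p_d$ be a shortest path from the set of minimal nodes of $C$ to the set of maximal nodes of $C$. Then $1\le d\le D+1$. We choose one more node $p_0$ as follows.
\begin{itemize}
\item If $X\ne\emptyset$, take any $p_0\in X$.
\item If $X=\emptyset$ and $d\ge2$, then $p_2$ is not minimal. Take a minimal node $p_0\prec p_2$.
\item If $X=\emptyset$ and $d=1$, then $p_1$ is comparable with no other node. Take any other minimal node $p_0$.
\end{itemize}
The nodes $p_0,\dots,p_d$ are distinct, and
\begin{equation}\label{eq:spine}
p_i\prec p_j\qquad\text{whenever } j\ge i+2 .
\end{equation}
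Indeed, $p_0\prec p_2$ by construction. Let $j\ge3$. Since the path is shortest, $p_j$ is neither equal nor adjacent to a minimal node of $C$. So $p_j$ is above $p_0$ and $p_1$. It is also comparable with each of $p_1,\dots,p_{j-2}$, so it is above all of them by Proposition \ref{prop:side}.

\begin{lem}\label{lem:sweep}
Let $1\le k\le d$, and let $J$ be an ideal containing $p_0,\dots,p_k$. Then $\QQ(X,J\setminus X)$ has a vertex which is within $k$ steps of every vertex at which $p_k$ is universal.
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:univ} with $z=p_0$ and $v=p_k,p_{k-1},\dots,p_1$ in turn. For $i\ge2$, the step with $v=p_i$ gives a vertex which is full outside $\down p_i$. As $p_{i-1}\notin\down p_i$, the node $p_{i-1}$ is universal there, and the next step is possible. In the last step the set $A-v$ is $X$ or $\{p_0\}$, and contains no arrows. So the final vertex does not depend on the starting vertex.
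\end{proof}

Suppose that $d\le2$. We use Lemma \ref{lem:switch} twice, with a single test each time. First we reach the face $x(N-p_d)=0$. Within this face we then reach a vertex with $x(N)=1$. The graph whose arrows are $u\to p_d$ for all $u\ne p_d$ shows that both tests can be passed. By (S1) the sink of $N$ is now $p_d$, so $p_d$ is universal. Lemma \ref{lem:sweep} leads to a fixed vertex. The total number of steps is at most $d+2\le4\le(D+7)/2$.

From now on we assume $d\ge3$.

\subsection{Ideals along the path}

For $1\le i\le d$ define the ideals
\[
A_i=\down p_i,\qquad B_i=\{u\in N: p_i\not\prec u\},\qquad U_i=B_i-p_i .
\]
Thus $A_i$ is the smallest, and $B_i$ the largest, initial segment of a linear extension ending in $p_i$. We have $X\subseteq A_i\subseteq B_i$ and $B_d=N$. The following relations come from \eqref{eq:spine} and the incomparability of consecutive nodes of the path $p_1,\dots,p_d$:
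\begin{equation}\label{eq:ideals}
\begin{gathered}
p_k\in B_i\iff k\le i+1,\qquad A_{i-2}\subseteq A_i,\qquad B_{i-2}\subseteq U_i,\\
A_j\subseteq B_i\ \text{ and }\ p_j\notin A_i\qquad\text{for } i,j\ge1,\ |i-j|=1 .
\end{gathered}
\end{equation}
Moreover,
\begin{equation}\label{eq:above}
\text{for $i\ge3$, the set $U_i$ contains a node above both $p_0$ and $p_1$.}
\end{equation}
For $i<d$ take $p_{i+1}$. For $i=d$ take a maximal node $w\succeq p_{d-1}$. It differs from $p_d$. Its distance from every minimal node of $C$ is at least $d-1\ge2$, so it is above all of them, and above $X$.

\begin{lem}\label{lem:near}
Let $\Lambda\subseteq\{2,\dots,d\}$ consist of indices of one parity, and choose $z_i\prec p_i$ for $i\in\Lambda$. Take a linear extension in which every $A_i$, $i\in\Lambda$, is an initial segment. Let $K$ be the graph in which each node of $C$ has all earlier nodes as parents, except that the arrows $z_i\to p_i$ are omitted, and the nodes of $X$ have no parents. Then:
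\begin{itemize}
\item[(a)] for $S$ meeting $C$, $c_K(S)=0$ if and only if $\{z_i,p_i\}\subseteq S\subseteq A_i$ for some $i\in\Lambda$;
\item[(b)] $c_K(S)=1$ if $S\subseteq B_i$ and $S\not\subseteq A_i$ for some $i\in\Lambda$.
\end{itemize}
\end{lem}

\begin{proof}
The linear extension exists because these ideals form a chain. Only the last node of $S$ can be its sink, and $p_i$ is the last node of $A_i$. This gives (a). In (b), suppose that $p_k\in S\subseteq A_k$ for some $k\in\Lambda$. Then $p_k\in B_i$, so $k\le i$ by \eqref{eq:ideals} and parity. Hence $S\subseteq A_i$, a contradiction.
\end{proof}

\subsection{The walk}

Let $e\in\{3,4\}$ have the same parity as $d$, and put
\[
E=\{e,e+2,\dots,d\},\qquad O=\{e-1,e+1,\dots,d-1\}.
\]
Starting from an arbitrary vertex, we walk to a fixed vertex in four stages.

\medskip\noindent(1) \emph{Marking the nodes $p_i$, $i\in E$: at most $|E|$ steps.}

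Let $i\in E$ and $z_i\in\{p_0,p_1\}$. By \eqref{eq:above}, $z_i$ is never the sink of $U_i$ or of $B_i$. So the inequality $x(U_i)\le x(U_i-z_i)$ is valid on $\QQ$, and
\[
\alpha_i(x)=x(B_i-z_i)-x(B_i)
\]
is a test. We say that a vertex $x$ is \emph{marked at $i$}, with label $z_i$, if
\[
x(U_i)=x(U_i-z_i)\quad\text{and}\quad\alpha_i(x)=1 .
\]
We claim that at such a vertex
\begin{equation}\label{eq:marked}
\text{$p_i$ is not joined to $z_i$, and $p_i$ has no children in $B_i$.}
\end{equation}
Let $u$ be the sink of $B_i-z_i$. Since $x(B_i)=0$, the node $z_i$ is not a parent of $u$. If $u\ne p_i$, then $u$ is the sink of $U_i-z_i$, so $U_i$ has a sink too. That sink is not $z_i$, so it is $u$ by (S1). Then $z_i$ is a parent of $u$, a contradiction. Hence $u=p_i$. Together with $z_i\prec p_i$, this proves \eqref{eq:marked}.

We mark the indices of $E$ in increasing order. Let $G$ represent the current vertex $x$, and let $i$ be the next index. At least one $z_i\in\{p_0,p_1\}$ satisfies $x(U_i)=x(U_i-z_i)$. Otherwise $U_i$ has no sink, while $U_i-p_0$ and $U_i-p_1$ both have one. By \eqref{eq:above} both these sinks lie in $U_i-p_0-p_1$. By (S1) they coincide, and this node is then a sink of $U_i$, a contradiction.

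Fix such a $z_i$, and consider the face on which the coordinates inside $U_i$ equal those of $x$. It contains a vertex passing $\alpha_i$: take $G[U_i]$, give $p_i$ the parents $U_i-z_i$, and add no other arrows. By Lemma \ref{lem:switch}, at most one step within this face leads to a vertex marked at $i$. The earlier marks involve only subsets of $B_{i-2}\subseteq U_i$, so they are preserved.

\medskip\noindent(2) \emph{Moving all marked nodes forward in the order: at most one step.}

Let $F_1$ be the face defined by $x(U_i)=x(U_i-z_i)$ and $x(z_ip_i)=0$ for all $i\in E$. Put
\[
\mathcal T_i=\{T:\{z_i,p_i\}\subseteq T\subseteq B_i,\ T\not\subseteq A_i\},
\]
and take the tests
\[
\mathcal A=\{\alpha_i:i\in E\},\qquad \mathcal B=\{x(T):T\in\mathcal T_i,\ i\in E\}.
\]
The current vertex lies in $F_1$ and passes all of $\mathcal A$.

A vertex of $F_1$ passing $\alpha_i$ is marked at $i$. By \eqref{eq:marked}, no $T\in\mathcal T_i$ has a sink there. So $\alpha_i$ conflicts with $x(T)$ for all $T\in\mathcal T_i$. If $i\in E$ and $i<d$, then $\alpha_i$ also conflicts with $x(T)$ for
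\[
T=\{z_i,z_{i+2},p_i,p_{i+1},p_{i+2}\}\in\mathcal T_{i+2}.
\]
Indeed, by (S2) the only possible sink of $T$ on $F_1$ is $p_{i+1}$, and \eqref{eq:marked} excludes the arrow $p_i\to p_{i+1}$. Hence the conflict graph is connected.

Consider the graph of Lemma \ref{lem:near} for $\Lambda=E$ and the labels $z_i$. By part (b) of that lemma it passes all of $\mathcal B$. The sets $U_i$ and $U_i-z_i$ lie in $B_i$ and contain $p_{i-1}\notin A_i$, so both have the value $1$. Thus its imset lies in $F_1$. By Lemma \ref{lem:switch}, at most one step leads to a vertex $x'\in F_1$ passing all of $\mathcal B$. By \eqref{eq:drop}, for every $i\in E$ we have
\begin{equation}\label{eq:xprime}
x'(z_ip_i)=0,\qquad x'(S)=1\ \text{ if } S\subseteq B_i,\ S\not\subseteq A_i .
\end{equation}

\medskip\noindent(3) \emph{Moving the nodes $p_j$, $j\in O$, forward: at most one step.}

Let $K$ be the graph of Lemma \ref{lem:near} for $\Lambda=O$, with every label equal to $p_0$. The ideal $J=A_{e-2}\cup A_{e-1}$ contains $A_{e-1}$ and is contained in every other $A_j$, $j\in O$. So we may choose the linear extension so that $J$ is also an initial segment. Neither $K$ nor $J$ depends on the starting vertex.

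Let $F_2$ be the face on which $x(S)=1$ for all $S$ with $x'(S)=c_K(S)=1$. It contains $x'$ and $c_K$. Take the tests
\[
\mathcal A=\{1-x(z_ip_i):i\in E\},\qquad \mathcal B=\{1-x(p_0p_j):j\in O\}.
\]
Then $x'$ passes all of $\mathcal A$, and $c_K$ passes all of $\mathcal B$.

Let $i\in E$ and $j\in O$ with $|i-j|=1$, and put $T=\{p_0,z_i,p_i,p_j\}$. By \eqref{eq:ideals}, $T$ is contained in $B_i$ and in $B_j$, but in neither $A_i$ nor $A_j$. So $x'(T)=c_K(T)=1$, by \eqref{eq:xprime} and Lemma \ref{lem:near}(b). Hence $T$ has a sink at every vertex of $F_2$. By (S3) this sink is $p_i$ or $p_j$, so $p_i$ is joined to $z_i$ or $p_j$ is joined to $p_0$. Therefore the tests with indices $i$ and $j$ conflict, and the conflict graph contains the spanning path $e-1,e,\dots,d$. By Lemma \ref{lem:switch}, at most one step leads to a vertex $x''\in F_2$ with $x''(p_0p_j)=0$ for all $j\in O$.

We claim that
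\begin{equation}\label{eq:final}
x''(S)=c_K(S)\qquad\text{for all } S\not\subseteq A_{e-1}.
\end{equation}
Such a set meets $C$. If $c_K(S)=0$, then $\{p_0,p_j\}\subseteq S\subseteq A_j$ for some $j\in O$, and $x''(S)=0$ by (S2) and (S3). Suppose that $c_K(S)=1$. Let $i\in E$ be least with $S\subseteq B_i$; it exists because $B_d=N$. There are two cases.
\begin{itemize}
\item If $S\not\subseteq A_i$, then $x'(S)=1$ by \eqref{eq:xprime}. So $x''(S)=1$ by the definition of $F_2$.
\item Suppose that $S\subseteq A_i$. We have $S\not\subseteq A_{i-1}$. For $i=e$ this is our assumption, and for $i>e$ it follows from $A_{i-1}\subseteq B_{i-2}$ and the choice of $i$. By \eqref{eq:ideals}, the set $T=S+p_0+p_{i-1}$ is contained in $B_i$ and in $B_{i-1}$, but in neither $A_i$ nor $A_{i-1}$. So $x'(T)=c_K(T)=1$, and hence $x''(T)=1$. Since $x''(p_0p_{i-1})=0$, \eqref{eq:drop} gives $x''(S)=1$.
\end{itemize}
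This proves \eqref{eq:final}.

\medskip\noindent(4) \emph{The bottom of the order: at most $e-2$ steps.}

The ideal $J$ is ancestral in $K$ and contains $p_0,\dots,p_{e-2}$. By \eqref{eq:final}, $x''$ lies in the face on which the coordinates outside $J$ equal those of $c_K$. By Proposition \ref{prop:glue}, this face is a copy of $\QQ(X,J\setminus X)$. A subset $S$ of $J$ containing $p_{e-2}$ is contained in $B_{e-1}$ but not in $A_{e-1}$, so $x''(S)=c_K(S)=1$. Thus $p_{e-2}$ is universal in this copy. By Lemma \ref{lem:sweep}, at most $e-2$ further steps lead to a vertex which does not depend on the starting vertex.

\medskip
The number of steps in the four stages is at most
\[
|E|+2+(e-2)=\frac{d+e}{2}+1\le\frac{d+6}{2}\le\frac{D+7}{2}.
\]
This completes the proof of Theorem \ref{thm:upper}.

\section{Discussion}\label{sec:dis}

\subsection{Connection to the simplex method}

The simplex method was the reason for studying edges in \cite{XY}. It uses only edges which improve the objective. The next example shows that the short walks found above cannot in general be made improving, whatever the partial order.

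\begin{ex}\rm
Let $a$ be a minimal node. Give weight $1$ to the coordinates $\{a,v\}$ and weight $-n$ to all other coordinates. The empty graph has the value $0$, and any vertex which is nonzero in one of the other coordinates has a negative value. So an improving walk from the empty graph stays in the face where the other coordinates vanish. This face is the polytope of the diagnosis model with one disease and $n-1$ symptoms, which is a cube of dimension $n-1$ \cite{XY}. The optimum is the opposite corner of the cube, so the walk needs exactly $n-1$ steps.
\end{ex}

For this objective, giving up knowledge of the order does not shorten improving walks, although it can reduce the diameter from $n-1$ to a constant. A search which uses the shorter walks must be prepared to pass through graphs with a worse score.

\subsection{Open problems}

We do not know the best constant in Theorem \ref{thm:main}. For connected $\Gamma$, the largest possible value of $\diam\PP_\prec-\diam\Gamma$ lies between $3$ and $7$, by Corollary \ref{cor:tiers}. Theorem \ref{thm:tier} also gives only an upper bound for tiers with two to five nodes.

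Lemma \ref{lem:switch} shows that a suitable neighbor exists, but does not always identify it. It would be useful to construct walks of the length in Theorem \ref{thm:main} in time polynomial in $n$.

Finally, our walks pass through graphs with large parent sets. The cim-polytopes with a bound on the number of parents are studied in \cite{CHP}. Our upper bound does not apply to them, and it is open how such a bound interacts with a partial order.

\end{document}
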